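# Implicit Isometry of VAE without Approximation: A Dimension-free Bound and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) is expected to become isometric once each latent variable is divided by its posterior standard deviation. Nakagawa, Kato and Suzuki (2021) obtained this property at the minimum of an approximated objective for a smooth model. This paper proves it for the exact objective and for arbitrary measurable encoders and decoders, and determines how close to optimal the model must be.

Let $d$ be the data dimension and $\Delta$ the excess of the loss over the Shannon lower bound, in nats. First, the isometry error per dimension is bounded by a fixed power of $\Delta/d$ plus the squared reconstruction bias per dimension. The constant depends only on the ratio of the latent dimension to $d$. Second, for densities that vary slowly at the noise scale, $\Delta=o(\log 2d)$ alone forces isometry. This order is optimal: an excess of $(\frac12+o(1))\log d$ nats can remove isometry completely, even for Gaussian data. Finally, global minimizers on curved Riemannian data manifolds become isometric on their posteriors as $\beta\to0$.

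## 1 Introduction

VAE (Kingma & Welling, 2014) and $\beta$-VAE (Higgins et al., 2017) represent each input by a Gaussian with diagonal covariance. Many works have asked what geometry this imposes on the decoder. Rolínek et al. (2019) and Kumar & Poole (2020) found that it favors orthogonal Jacobian columns. Nakagawa et al. (2021, Theorem 2) identified the column lengths as $\sqrt{\beta/2}/\sigma_j$ and concluded that VAE contains an *implicit isometric embedding*. These arguments replace the objective by a Taylor approximation. The last one also drops the transform loss, on the basis of a one-dimensional linear calculation. Reizinger et al. (2022) gave a rigorous small-noise limit of the objective, but for a fixed smooth decoder.

A trained decoder depends on $\beta$, and nothing makes it smooth at the width of a posterior. Its local linearity therefore has to be derived from the value of the loss. This paper does so, with three contributions.

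1. We prove a non-asymptotic isometry bound that holds for every prior, every $\beta$, and every measurable encoder and decoder (Theorem 1).

2. We determine the optimization accuracy that isometry requires (Theorem 2 and Proposition 1):

   (a) Sufficiency: an excess of $o(\log 2d)$ nats forces isometry.

   (b) Necessity: for every $c>0$, an excess of $c\log d$ nats does not.

   (c) Transform loss: at excess $(\frac\alpha2+o(1))\log d$ with $0<\alpha\le1$, the largest possible limit of the normalized transform loss is exactly $\alpha$.

3. We prove isometry of asymptotic global minimizers on data manifolds of any curvature and topology, with an input-dependent metric tensor (Theorem 3).

## 2 Variational autoencoder

Let $X\in\mathbb R^d$ have a density $p$, a finite second moment, and finite differential entropy $h(X)$. The encoder $q(\cdot|x)$ produces
$$Z=\mu(X)+\sigma(X)\odot\varepsilon\in\mathbb R^n,\qquad \varepsilon\sim\mathcal N(0,I_n),$$
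where $\varepsilon$ is independent of $X$ and all $\sigma_j>0$. The decoder is $g:\mathbb R^n\to\mathbb R^d$, and the prior is any probability density $\nu$. The maps $\mu,\sigma,g$ are only assumed to be Borel. We take $n\ge d$, since unused coordinates can be added at no cost. The objective, assumed finite, is
$$L=E|X-g(Z)|^2+\beta\,E\,D_{\rm KL}(q(\cdot|X)\|\nu).$$

Put $s=\sqrt{\beta/2}$. Let $P$ and $Q$ have densities $p(x)q(z|x)$ and $\nu(z)\mathcal N(x;g(z),s^2I_d)$. The *excess* is
$$\Delta=\frac L\beta-h(X)+\frac d2\log(\pi\beta)=D_{\rm KL}(P\|Q)\ge0. \tag{1}$$
This is the gap to the Shannon lower bound in Lagrangian form.

## 3 Isometric embedding

Nakagawa et al. introduce coordinates $y$ through $dy_j/d\mu_j=s/\sigma_j$. Their theorem says that the vectors $x_{y_j}=\partial x/\partial y_j$ are orthonormal in the data metric. Exact coordinates of this kind exist only for flat metrics. We therefore apply the same scaling to each posterior separately, which gives $y=s\varepsilon$.

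Define the normalized residual and its conditional mean by
$$W=\frac{g(Z)-X}{s},\qquad \zeta(X)=E[W|X].$$
The *isometry error* and the *normalized transform loss* are
$$\mathcal E=\frac1d\,E\min_{U\in\mathbb R^{d\times n},\ UU^\top=I_d}E\big[|W-U\varepsilon|^2\,\big|\,X\big],\qquad \mathcal T=\frac1d\,E|\zeta(X)|^2 .$$
The transform loss uses the mean reconstruction $E[g(Z)|X]$ in place of $g(\mu(X))$. The two agree for affine decoders.

When $n=d$, the matrix $U$ is orthogonal. Small $\mathcal E$ then means that $g\approx x+Uy$ over the posterior of $x$, which asserts both linearity and orthonormality.

It also gives the Jacobian form of isometry. Let $J=E[W\varepsilon^\top|X]$. For Lipschitz $g$, Gaussian integration by parts shows that the $j$-th column of $J$ is $(\sigma_j/s)E[\partial_jg(Z)|X]$, the posterior average of $x_{y_j}$. Bessel's inequality gives $E\|J-U\|_F^2\le d\mathcal E$ for the minimizing $U$. Hence, for $n=d$ and the trace norm $\|\cdot\|_1$,
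$$\frac1d\,E\|J^\top J-I_d\|_1\le2\sqrt{\mathcal E}+\mathcal E .$$

## 4 Near-optimal VAE as a scaled isometric embedding

We first explain the method. We then bound $\mathcal E$ through $\Delta$ and $\mathcal T$, bound $\mathcal T$ through $\Delta$, and pass to manifolds. Appendix A contains the full proofs of the lemmas.

### 4.1 Replacing derivatives by repeated encoding

Encode the same input with independent noises $\varepsilon_1,\varepsilon_2,\dots$. Write $Z_i$ and $W_i$ for the resulting codes and residuals. Let $\mathcal F_k$ be the $\sigma$-field generated by $Z_1,\dots,Z_k$, and put $\Sigma_k=W_1+\dots+W_k$.

If $\Delta/d$ and $\mathcal T$ are small, the average of the $g(Z_i)$ is almost the best estimator of $X$ from $\mathcal F_k$. It must then be almost a function of the Gaussian sufficient statistics. This constraint determines the shape of $g$.

For a random vector or matrix $V$, write $\|V\|=(E\|V\|_F^2/d)^{1/2}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ are absolute. In Lemmas 1–4, $\delta$ is a positive number with
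$$\Delta/d+\mathcal T\le\delta\le\delta_0,$$
where $\delta_0$ is a sufficiently small absolute constant. We also put
$$\tau(\varepsilon)=\Big(\varepsilon,\ \tfrac1{\sqrt2}(\varepsilon\odot\varepsilon-\mathbf 1)\Big)\in\mathbb R^{2n}.$$

### 4.2 Derivation of the dimension-free bound

**Lemma 1. Residual of repeated encoding:**
We have $|\,\|W\|^2-1|\lesssim\sqrt\delta$. For $1\le k\le1/\delta$,
$$\|E[\Sigma_k|\mathcal F_k]\|\lesssim\sqrt k\,(k\delta)^{1/4}. \tag{2}$$
For such $k$, every $\mathcal F_k$-measurable matrix $M$ with $d$ columns and operator norm at most $R$ satisfies
$$\|M\Sigma_k\|\le\sqrt k\,\big(\|M\|+CR\,(k\delta)^{1/4}\big). \tag{3}$$

**Proof:** See Appendix A.1. The entropy power inequality limits the information in $k$ codes, and averaging almost attains this limit.

**Lemma 2. Reduction to linear and diagonal quadratic terms:**
For $H=E[W\tau^\top|X]$, we have $\|W-H\tau\|\lesssim\delta^{1/4}$.

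**Proof:** See Appendix A.2. Conditioning on the sufficient statistics of three codes shrinks every other nonconstant Hermite term by a fixed factor.

**Lemma 3. Isotropy:**
There is an $X$-measurable matrix $H_0=(A\ \ B)$, with blocks of size $d\times n$, such that $H_0H_0^\top=I_d$ and $\|W-H_0\tau\|\lesssim\delta^{1/14}$.

**Proof:** See Appendix A.3. We estimate $HH^\top$ from some of the codes and test the estimate on the others with (3).

**Lemma 4. Removal of the quadratic terms:**
The columns $b_j$ of $B$ satisfy
$$E\sum_j|b_j|^4\lesssim d\,\delta^{1/14}\log^3(1/\delta).$$

**Proof:** See Appendix A.4. A nonzero $b_j$ lets the sample variance of the $j$-th latent variable predict the size of the residual, and (3) limits such prediction.

**Theorem 1. Dimension-free implicit isometry:**
Every VAE of Section 2 with $\Delta\le d$ satisfies
$$\mathcal T\ \le\ \mathcal E\ \le\ C\sqrt{\frac nd}\,\Big(\frac\Delta d+\mathcal T\Big)^{1/30}.$$

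**Proof:** The lower bound follows from $E[W-U\varepsilon|X]=\zeta(X)$.

Inequality (5) in Appendix A gives $\|W\|\lesssim1$ and hence $\mathcal E\lesssim1$. So we may assume $\Delta/d+\mathcal T<\delta_0$. Lemma 4 and Cauchy–Schwarz give
$$\|B\|^2\le\frac1d\Big(nE\sum_j|b_j|^4\Big)^{1/2}\lesssim\sqrt{n/d}\ \delta^{1/30}.$$
Since $AA^\top=I-BB^\top$, the $d$ singular values $a_i$ of $A$ lie in $[0,1]$. Replacing them by $1$ gives $U$ with $UU^\top=I$ and
$$\|A-U\|_F^2=\sum_i(1-a_i)^2\le\sum_i(1-a_i^2)=\|B\|_F^2 .$$
Thus $\sqrt{\mathcal E}\le\|W-H_0\tau\|+2\|B\|$. Apply Lemma 3 and let $\delta$ decrease to $\Delta/d+\mathcal T$. ∎

**Remark 1:** If $n=O(d)$ and $\Delta=o(d)$, isometry is *equivalent* to a vanishing transform loss. Moreover, $\Delta/d+\mathcal T$ is the excess per dimension of the penalized objective $L+2E|X-E[g(Z)|X]|^2$. This agrees with the observation of Nakagawa et al. that an explicit transform loss improves isometry.

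### 4.3 Estimation of the transform loss

We now assume that $p$ is continuous, and measure its variation at the noise scale. For $p(x)>0$, put
$$\Lambda(x)=\sup_{0<|v|\le s}\frac{(\log p(x+v)-\log p(x))_+}{|v|},\qquad \rho=E\min\Big\{1,\frac{s\Lambda(X)}{\sqrt d}\Big\}.$$
For Gaussian data with covariance $\Gamma$, concavity of $\log p$ gives $\rho\le s(\operatorname{tr}\Gamma^{-1}/d)^{1/2}$. So small $\rho$ expresses the usual condition that $\beta$ is small compared with the data variance. For a fixed locally Lipschitz $p$, dominated convergence gives $\rho\to0$ as $\beta\to0$.

**Lemma 5. Transform loss in terms of the excess:**
Let $\Delta\le d$, $0<\kappa\le1$ and $\lambda>0$. Then
$$\mathcal T\le\omega+2\sqrt{\omega/d}+C\big(\kappa+\sqrt{\Delta/d}\big),$$
where
$$\omega=\frac\Delta\lambda+\frac{Ce^\lambda(\Delta+\sqrt{2\Delta})}{\lambda\kappa^3\sqrt d}+2\kappa+\frac{4\rho}\kappa .$$

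**Proof:** See Appendix A.5. Biased inputs occupy only thin radial layers around a reconstruction, and putting mass on these layers costs relative entropy.

**Theorem 2. Isometry below the logarithmic threshold:**

(a) If $u=\Delta/\log(2d)+\rho\le1$, then
$$\mathcal T\le Cu^{1/16},\qquad \mathcal E\le C\sqrt{n/d}\ u^{1/480}.$$

(b) Let $\alpha\ge0$. Along any sequence of data distributions and models with $d\to\infty$, $\rho\to0$ and $\Delta\le(\frac\alpha2+o(1))\log d$, we have $\limsup\mathcal T\le\alpha$.

**Proof:** (a) Use Lemma 5 with $\lambda=1+\frac14\log d$ and $\kappa=u^{1/8}$, or let $\kappa\downarrow0$ if $u=0$. Then
$$\omega\lesssim u+\sqrt u/\kappa^3+\kappa+u/\kappa\lesssim u^{1/8}.$$
Also $\Delta/d\le u$. This bounds $\mathcal T$, and Theorem 1 bounds $\mathcal E$.

(b) Take $\lambda=\frac12\log d-5\log\log d$ and $\kappa=1/\log d+\sqrt\rho$. The first term of $\omega$ is at most $\alpha+o(1)$, and the other terms tend to zero. ∎

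### 4.4 Curved data and general metric tensors

Let $\mathcal M\subset\mathbb R^m$ be a smooth embedded $d$-dimensional manifold. Let $G_x$ be a smooth field of positive definite $m\times m$ matrices, and write $|v|_x^2=v^\top G_xv$. Suppose that $X$ has a compactly supported, locally Lipschitz density with respect to the induced Riemannian volume.

Take $n=d$, the standard Gaussian prior, and Borel decoders $g:\mathbb R^d\to\mathbb R^m$. Let $L_\beta$ be the objective with distortion $E|g(Z)-X|_X^2$.

**Theorem 3. Isometry of global minimizers on a manifold:**
Every family of VAEs with $L_\beta\le\inf L_\beta+o(\beta)$ as $\beta\to0$ satisfies
$$E\min_U E\big[|W-U\varepsilon|_X^2\,\big|\,X\big]\to0 .$$
The minimum is over linear maps $U:\mathbb R^d\to T_X\mathcal M$ with $U^\top G_XU=I_d$.

**Proof:** See Appendix A.6. Because Theorem 2 allows any prior, it can be applied in each of finitely many almost isometric charts.

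## 5 Sharpness on a Gaussian toy dataset

Let $\beta=2$ and $X\sim\mathcal N(0,\operatorname{diag}(1,d^2,\dots,d^2))$, so that $\rho\le\sqrt{2/d}$. Take $n=d$ and the standard Gaussian prior. A linear VAE attains $\Delta=0$, so here $\Delta$ is exactly the suboptimality of $L/\beta$.

**Proposition 1. Loss of isometry at logarithmic excess:**
For each $\alpha\in(0,1]$ there are VAEs for these data such that, as $d\to\infty$,
$$\Delta\le\frac\alpha2\log d+O(\log\log d),\qquad \mathcal T\to\alpha,\qquad \mathcal E\to2\alpha .$$

**Proof:** See Appendix B. The model acts as a vector quantizer on a fraction $\alpha$ of the inputs.

Thus $\log(2d)$ in Theorem 2(a) cannot be replaced by any function of larger order, and the constant in Theorem 2(b) is optimal. The term $\mathcal T$ also cannot be removed from the upper bound in Theorem 1.

## 6 Relation with previous studies

Nakagawa et al. (2021) identified the scaling and the isometry property studied here. Their derivation needs a decoder that is nearly linear on each posterior and a negligible transform loss. Theorems 2 and 3 derive both properties from the loss. Proposition 1 shows that neither small $\beta$ nor a vanishing excess per dimension justifies neglecting the transform loss.

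Three rigorous results are closest to ours.

- Reizinger et al. (2022) obtain an orthogonality penalty in the small-noise limit for a fixed smooth decoder. Our bounds are uniform over decoders, noise levels and dimensions.
- Shekhovtsov et al. (2022) show that an exactly tight Gaussian VAE is linear. Their stability theorem requires finite spaces and posterior probabilities bounded below. Theorem 1 gives stability in the continuous, nearly deterministic regime that they exclude.
- Dai & Wipf (2019) construct asymptotically tight VAEs with full posterior covariance, and prove $g(Z)\to X$ at the optimum. Theorem 3 identifies the next term, of order $\sqrt\beta$, for diagonal posteriors.

More recently, Allen (2026) starts from an exact stationarity identity and obtains orthogonality under an additional non-cancellation property. Kalinin (2026) computes the mean-field penalty for locally linear decoders.

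Several ingredients are borrowed. Combining auxiliary noise, conditional independence and the entropy power inequality follows the converse proofs of Ozarow (1980) and Oohama (1998). Deriving Gaussian structure from the optimality of an average goes back to Kagan, Linnik & Rao (1973). Bross et al. (2006) showed that quantized, linear and hybrid schemes can all be optimal per dimension. The logarithmic loss of good quantizers is classical (Zador, 1982), and Appendix B uses Poisson selection in the manner of Li & El Gamal (2018). The comparison model in Appendix A.6 is a piecewise form of the quantile construction of Dai & Wipf.

## 7 Conclusion

The exact VAE objective forces the scaled decoder to be an isometry on its posteriors, with no regularity assumption on the networks. For slowly varying densities and $n=O(d)$, the required accuracy is $o(\log 2d)$ nats, and this order is sharp. If the transform loss is also controlled, $o(d)$ nats suffice. The exponents $1/30$ and $1/480$ are not claimed to be optimal, and the bounds are too loose for numerical use. At excess $\frac\alpha2\log d$ we have determined the worst transform loss, while the exact worst isometry error remains open.

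## Appendix A Derivations and proofs in Section 4

Dividing $X$ and $g$ by $s$ and replacing $\beta$ by $2$ leaves $\Delta,\mathcal E,\mathcal T,\rho$ unchanged. We therefore take $s=1$ in A.1–A.5. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

For a random vector $V\in\mathbb R^d$, write $\mathsf N(V|\mathcal F)=e^{2h(V|\mathcal F)/d}/(2\pi e)$. We use Pinsker's inequality, the maximum entropy property of Gaussians, and the entropy power inequality (Cover & Thomas, 2006). By Jensen's inequality, the last one has the conditional form
$$\mathsf N(V+\sqrt t\,\xi\,|\,\mathcal F)\ge\mathsf N(V|\mathcal F)+t, \tag{4}$$
where $\xi$ is standard Gaussian and independent of $(V,\mathcal F)$.

Put $v=\|W\|^2$ and $\mathsf N_k=\mathsf N(X|\mathcal F_k)$. We have
$$I(X;\mathcal F_k)\le kI(X;Z)\le kE\,D_{\rm KL}(q\|\nu)<\infty,$$
so the entropies below are finite. From (1) and maximum entropy, every model satisfies
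$$\frac{2\Delta}d\ge v-1-\log\mathsf N_1=(v-1-\log v)+\log\frac v{\mathsf N_1},\qquad \mathsf N_1\le v. \tag{5}$$

### A.1 Proof of Lemma 1: Residual of repeated encoding

Both terms on the right of (5) are nonnegative. Hence $|v-1|\lesssim\sqrt\delta$ and $v/\mathsf N_1\le e^{2\delta}$.

Let $Y=X+\sqrt t\,\xi$, with $\xi$ independent of everything else. Then
$$I(X;\mathcal F_k|Y)=I(X;\mathcal F_k)-I(Y;\mathcal F_k)=[h(Y|\mathcal F_k)-h(X|\mathcal F_k)]-[h(Y)-h(X)].$$
The codes are independent given $(X,Y)$, so $I(X;\mathcal F_k|Y)\le kI(X;\mathcal F_1|Y)$. Since $h(Y)\ge h(X)$, this gives
$$h(Y|\mathcal F_k)-h(X|\mathcal F_k)\le k\,[h(Y|\mathcal F_1)-h(X|\mathcal F_1)].$$
Apply (4) on the left and $\mathsf N(Y|\mathcal F_1)\le v+t$ on the right:
$$1+\frac t{\mathsf N_k}\le\Big(\frac{v+t}{\mathsf N_1}\Big)^k\le\exp\Big(\frac{kt}v+2k\delta\Big).$$
Put $a=\sqrt{k\delta}\le1$ and $t=a/k$. The right side is at most $1+a+Ca^2$, so
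$$k\mathsf N_k\ge(1+Ca)^{-1}.$$

We have $\mathsf N(\Sigma_k/\sqrt k\,|\mathcal F_k)=k\mathsf N_k$. We also have
$$\|\Sigma_k\|^2/k=v+(k-1)\mathcal T\le1+Ca .$$
Maximum entropy gives $\|\Sigma_k-E[\Sigma_k|\mathcal F_k]\|^2/k\ge k\mathsf N_k$. Subtracting proves (2).

Let $\Gamma=E[\Sigma_k\Sigma_k^\top|\mathcal F_k]/k$. Maximum entropy also gives $E\log\det\Gamma\ge d\log(k\mathsf N_k)$. Since $(\sqrt y-1)^2\le y-1-\log y$,
$$\|\Gamma^{1/2}-I\|^2\le\frac1dE[\operatorname{tr}\Gamma-d-\log\det\Gamma]\lesssim a .$$
Finally,
$$\|M\Sigma_k\|/\sqrt k=\|M\Gamma^{1/2}\|\le\|M\|+R\,\|\Gamma^{1/2}-I\|,$$
which proves (3). ∎

### A.2 Proof of Lemma 2: Sufficient statistics of three codes

Write the $j$-th coordinates of three noise vectors as
$$\varepsilon_{ij}=\frac{u_j}{\sqrt3}+\sqrt{\frac{4S_j}3}\cos\Big(\theta_j+\frac{2\pi(i-1)}3\Big),\qquad i=1,2,3. \tag{6}$$
Here $u_j$ is standard normal, $S_j$ is exponential with mean one, and $\theta_j$ is a uniform angle. These variables are independent of each other and of $X$.

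Let
$$T=\big(\mu_j+\sigma_ju_j/\sqrt3,\ \sigma_j^2S_j\big)_{j\le n}$$
be the sample means and variances of $Z_1,Z_2,Z_3$. The field $\mathcal F_3$ is generated by $(T,\theta)$, and $\theta$ is independent of $(X,T)$. Hence $E[X|\mathcal F_3]=E[X|T]$.

It follows that $\Sigma_3-E[\Sigma_3|\mathcal F_3]=3(E[X|T]-X)$ is a function of $(X,T)$. By (2),
$$\|\Sigma_3-E[\Sigma_3|X,T]\|\le\|E[\Sigma_3|\mathcal F_3]\|\lesssim\delta^{1/4}. \tag{7}$$

Fix $X$, and expand $W$ in the orthonormal Hermite polynomials of $\varepsilon$, with coefficients $w_{\mathbf a}\in\mathbb R^d$. Conditioning further on $T$ is the same as conditioning on $(u,S)$.

Adding independent uniform angles $\theta'_j$ to the $\theta_j$ produces a copy of $\varepsilon_1$ that is conditionally independent given $(u,S)$. Given $\theta'$, the two copies are jointly Gaussian with independent coordinate pairs. The correlation in coordinate $j$ is $(1+2\cos\theta'_j)/3$. Mehler's formula and symmetry among the three codes give
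$$E\big[|E[\Sigma_3|X,T]|^2\,\big|\,X\big]=9\sum_{\mathbf a}|w_{\mathbf a}|^2\prod_j\lambda_{a_j},\qquad \lambda_l=E\Big(\frac{1+2\cos\theta'_1}3\Big)^l .$$
Direct calculation gives $\lambda_0=1$, $\lambda_1=\lambda_2=\frac13$ and $\lambda_3=\frac7{27}$. For $l\ge4$ we have $|\lambda_l|\le\lambda_4=\frac{19}{81}$. So the product equals $\frac13$ for $\mathbf a=e_j$ or $2e_j$, and is at most $\frac7{27}$ for every other $\mathbf a\ne0$.

On the other hand,
$$E[|\Sigma_3|^2|X]=9|w_0|^2+3\sum_{\mathbf a\ne0}|w_{\mathbf a}|^2 .$$
Subtracting, the square of the left side of (7) is at least $\frac23\|W-\zeta-H\tau\|^2$. Since $\|\zeta\|^2=\mathcal T\le\delta$, the lemma follows. ∎

### A.3 Proof of Lemma 3: Isotropy

Put $K=HH^\top$ and $\kappa=\delta^{1/7}$. Since $H\tau$ is an orthogonal projection of $W$, Lemmas 1 and 2 give $|E\operatorname{tr}K-d|\lesssim d\sqrt\delta$. Also $\operatorname{Cov}(W|X)\succeq K$.

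*Estimation of $K$.* For one triple of codes, define
$$\hat K_1=\tfrac32\operatorname{Cov}(g(Z_1)|T)=\tfrac32\operatorname{Cov}(W_1|X,T),\qquad K_1=\tfrac32\operatorname{Cov}(H\tau(\varepsilon_1)|X,T).$$
The first matrix is $\mathcal F_3$-measurable. Lemma 2 and Cauchy–Schwarz give $E\|\hat K_1-K_1\|_1\lesssim d\,\delta^{1/4}$.

Let $H_j$ be the $d\times2$ block of $H$ for latent coordinate $j$, and let $\tau_j\in\mathbb R^2$ be the corresponding part of $\tau$. Then
$$K_1=\sum_jH_j\Omega_jH_j^\top,\qquad \Omega_j=\tfrac32\operatorname{Cov}(\tau_j(\varepsilon_1)|u_j,S_j).$$
Each $\Omega_j$ is independent of $X$ and has a fixed square-integrable law. Its mean is $I_2$, because $E[\tau_j(\varepsilon_1)|u_j,S_j]=\frac13\sum_i\tau_j(\varepsilon_i)$ has covariance $I_2/3$.

Let $\hat K$ be the average of $\hat K_1$ over $l=\lceil\kappa^{-2}\rceil$ disjoint triples. Let $\bar\Omega_j$ be the corresponding average of $\Omega_j$. Then
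$$E\|\hat K-K\|_1\lesssim d\,\delta^{1/4}+\sum_jE\|H_j\|_F^2\ E\|\bar\Omega_j-I_2\|_F\lesssim d\kappa. \tag{8}$$

*Test on further codes.* Let $\Pi$ project onto the eigenspaces of $\hat K$ with eigenvalue above $1$. Take $k=\lceil\kappa^{-3}\rceil$, which exceeds $3l$ when $\delta_0$ is small.

Given $(X,\mathcal F_{3l})$, the covariance of $\Sigma_k$ dominates $(k-3l)K$. Together with (3) and $k\delta\lesssim\kappa^4$, this gives
$$(k-3l)\,E\operatorname{tr}(\Pi K)\le E|\Pi\Sigma_k|^2\le k\,(E\operatorname{tr}\Pi+Cd\kappa).$$
Since $l/k\lesssim\kappa$, we get $E\operatorname{tr}\Pi(K-I)\lesssim d\kappa$. By (8), $E\operatorname{tr}(\hat K-I)_+\lesssim d\kappa$. The map $M\mapsto\operatorname{tr}M_+$ is 1-Lipschitz in trace norm, so
$$E\|K-I\|_1=2E\operatorname{tr}(K-I)_+-E\operatorname{tr}(K-I)\lesssim d\kappa .$$

Obtain $H_0$ by replacing the $d$ singular values of $H$ by $1$, using a measurable singular value decomposition. Since $(\sqrt y-1)^2\le|y-1|$, we have $\|H-H_0\|^2\lesssim\kappa$. Lemma 2 completes the proof. ∎

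### A.4 Proof of Lemma 4: Removal of the quadratic terms

Put $\gamma=\delta^{1/14}$, $R=\log(1/\delta)$ and $\bar S_j=\min(S_j,R)$. Products and quotients of vectors in $\mathbb R^n$ are taken coordinatewise. The matrix $B$ has operator norm at most $1$, and $\|B\|\le1$.

Let $F=\sum_{i\le3}H_0\tau(\varepsilon_i)$. Then $\|F-\Sigma_3\|\lesssim\gamma$. Given $X$, the vector $F$ has mean zero and covariance $3I$.

*Step 1: an observable matrix.* Let $V_0$ have columns
$$3\sqrt2\,E[g(Z_1)\cos2\theta_j|T]=3\sqrt2\,E[W_1\cos2\theta_j|X,T].$$
By (6), replacing $W_1$ by $H_0\tau(\varepsilon_1)$ turns this column into $S_jb_j$. Bessel's inequality for the system $\{\sqrt2\cos2\theta_j\}$ therefore gives $\|V_0-B\operatorname{diag}S\|\lesssim\gamma$. Also $\|B\operatorname{diag}(S-\bar S)\|^2\le2e^{-R}=2\delta$.

Let $V$ be the Frobenius projection of $V_0$ onto the matrices of operator norm at most $R$. This convex set contains $B\operatorname{diag}\bar S$. Hence $V$ is a function of $T$ with
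$$\|V-B\operatorname{diag}\bar S\|+\|V-B\operatorname{diag}S\|\lesssim\gamma. \tag{9}$$
Put $y=V^\top F$ and $m_R=E\bar S_1^2\in[1,2]$. From (3) and (9),
$$\|y\|\le\sqrt{3m_R}\,\|B\|+CR\gamma. \tag{10}$$

*Step 2: comparison with a second triple.* The error in (9) may be correlated with $F$, so we cannot simply replace $y$ by $S\,B^\top F$. We show that the discrepancy
$$r=y/S-B^\top F$$
is almost a function of $X$.

Use primes for the objects built from $Z_4,Z_5,Z_6$. The ratio $t=S/(S+S')$ is $\mathcal F_6$-measurable, since the unknown factors $\sigma_j^2$ cancel. Hence so is
$$M=V\operatorname{diag}(1-t)-V'\operatorname{diag}t .$$
Its operator norm is at most $2R$. Since $(1-t)S=tS'$, (9) gives $\|M\|\lesssim\gamma$. By (3), $\|M^\top(F+F')\|\lesssim R\gamma$.

Given $X$, the vector $F'$ is independent of $(V,S)$. Thus
$$\|V^\top F'-S\,B^\top F'\|=\sqrt3\,\|V-B\operatorname{diag}S\|\lesssim\gamma,$$
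and the same holds with the triples exchanged. Up to an error of norm $O(\gamma)$, the vector $M^\top(F+F')$ therefore equals
$$(1-t)(y+S\,B^\top F')-t(y'+S'B^\top F)=\frac{SS'}{S+S'}\,(r-r').$$
Since $SS'/(S+S')\ge\bar S\bar S'/(2R^2)$, we obtain $\|\bar S\bar S'(r-r')\|\lesssim R^3\gamma$.

Put $c_j(X)=E[\bar S_j^2r_j|X]/m_R$. This is well defined because $\bar Sr$ is square integrable. The pairs $(S,r)$ and $(S',r')$ are conditionally i.i.d. given $X$, so expanding the square gives
$$\|\bar S\bar S'(r-r')\|^2=2m_R\,\|\bar S(r-c)\|^2 .$$
Consequently,
$$\|y\|\ge\|\bar S(B^\top F+r)\|\ge\|\bar S(B^\top F+c)\|-CR^3\gamma. \tag{11}$$

*Step 3: a variance calculation.* By (6),
$$\sum_{i\le3}\frac{\varepsilon_{ij}^2-1}{\sqrt2}=\sqrt2\,(S_j-1)+\frac{u_j^2-1}{\sqrt2}.$$
So, given $X$, the variable $b_j\cdot F$ is $\sqrt2\,|b_j|^2S_j$ plus a term independent of $S_j$. Its conditional variance is $3|b_j|^2$.

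Reweight the law of $S_j$ by $\bar S_j^2/m_R$. As $R\to\infty$, the reweighted variance of $S_j$ tends to $3$, the variance of a Gamma law of shape $3$. It is therefore at least $2$ when $\delta_0$ is small, while the original variance is $1$. A second moment dominates a variance, so
$$E[\bar S_j^2(b_j\cdot F+c_j)^2|X]\ge m_R\,(3|b_j|^2+2|b_j|^4).$$
Combining this with (10) and (11),
$$\Big(3\|B\|^2+\frac2dE\sum_j|b_j|^4\Big)^{1/2}\le\sqrt3\,\|B\|+CR^3\gamma .$$
Square both sides, and use $\|B\|\le1$ and $R^3\gamma\lesssim1$. ∎

### A.5 Proof of Lemma 5: Transform loss

The proof uses $\Delta$ only as an upper bound on $D_{\rm KL}(P\|Q)$, so we may assume $\Delta>0$. Let $\ell=\log(dP/dQ)$, and let $f$ be the density of $X$ under $Q$.

*Step 1: regular inputs.* The mean of the negative part of $\ell$ is at most the total variation distance between $P$ and $Q$. Pinsker's inequality then gives $E|\ell|\le\Delta+\sqrt{2\Delta}$. The same bound holds for $E|\log(p/f)(X)|$, because $D_{\rm KL}(p\|f)\le\Delta$.

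Put $D=(\Delta+\sqrt{2\Delta})/\kappa$. Call $x$ *regular* if $p(x)>0$, both $W$ and $\ell$ are integrable given $X=x$, and
$$E[\ell|X=x]\le D,\qquad \log\frac{f(x)}{p(x)}\le D,\qquad \Lambda(x)\le\frac{\kappa\sqrt d}4 .$$
By Markov's inequality, $X$ is irregular with probability at most $2\kappa+4\rho/\kappa$.

For regular $x$ and any $w\in\mathbb R^d$, Jensen's inequality gives
$$f(x+w)\ge p(x)\,E\big[e^{-\ell+w\cdot W-|w|^2/2}\,\big|\,X=x\big]\ge p(x)\,e^{-D+w\cdot\zeta(x)-|w|^2/2}.$$
If $x+w$ is also regular and $|w|\le1$, it follows that
$$w\cdot\zeta(x)\le2D+\tfrac12|w|^2+\tfrac14\kappa\sqrt d\,|w|. \tag{12}$$

*Step 2: thin layers.* Let $\mathcal A=\{W\cdot\zeta(X)>\kappa\sqrt d\,|W|\}$, and let $\mathcal B$ be the part of $\mathcal A$ where $X$ is regular.

Write $W=re$ with $|e|=1$. Under $Q$, the radius $r$ is independent of $(Z,e)$ and has the $\chi_d$ density. This density is unimodal, and by Stirling's formula it is bounded by an absolute constant.

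Fix $(z,e)$. Suppose that two radii $r'<r\le r'+\kappa/2$ both belong to the section of $\mathcal B$. Apply (12) with $x=g(z)-re$ and $w=(r-r')e$. Since $e\cdot\zeta(x)>\kappa\sqrt d$, we obtain
$$r-r'\le\frac{4D}{\kappa\sqrt d}.$$
So the section has length at most $4D/(\kappa\sqrt d)$ in each interval of length $\kappa/2$. By unimodality, the suprema of the density over consecutive such intervals sum to $O(1/\kappa)$. Hence
$$Q(\mathcal B)\lesssim\frac D{\kappa^2\sqrt d}.$$

The variational inequality $E_P\psi\le D_{\rm KL}(P\|Q)+\log E_Qe^\psi$, with $\psi=\lambda1_{\mathcal B}$, gives $\lambda P(\mathcal B)\le\Delta+e^\lambda Q(\mathcal B)$. Adding the irregular inputs gives $P(\mathcal A)\le\omega$.

*Step 3: from probability to loss.* Talagrand's inequality (1996) says that a law with relative entropy at most $\Delta$ with respect to $\varphi$ has squared Wasserstein distance at most $2\Delta$ from $\varphi$. Under $Q$, the residual $W$ is standard Gaussian. By data processing, its law under $P$ can therefore be coupled with a standard Gaussian $\xi$ so that $E|W-\xi|^2\le2\Delta$.

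For $a>0$, use $(y-a)_+\le y^2/(4a)$ and $\operatorname{Var}|\xi|^2=2d$ to get
$$E\Big(\frac{|W|^2}d-1-a\Big)_+\le\frac1{2ad}+C\sqrt{\Delta/d}.$$
By Jensen's inequality, the same bound holds with $\zeta$ in place of $W$.

Now $\mathcal T=E[W\cdot\zeta]/d$. The complement of $\mathcal A$ contributes at most $\kappa\sqrt v\lesssim\kappa$. On $\mathcal A$, use $W\cdot\zeta\le(|W|^2+|\zeta|^2)/2$. This yields
$$\mathcal T\le C\kappa+(1+a)\omega+\frac1{2ad}+C\sqrt{\Delta/d}.$$
Choose $a=(d\omega)^{-1/2}$. ∎

### A.6 Proof of Theorem 3: Manifolds

Here constants may depend on $\mathcal M$, $G$ and $p$, but not on $\beta$ or on the small parameter $\eta\in(0,\frac14)$. Define $\Delta$ by (1), with entropy taken relative to Riemannian volume.

For a point $x_a\in\mathcal M$, let $\iota_a:\mathbb R^d\to T_{x_a}\mathcal M$ be a linear isometry. Define $\Pi_a:\mathbb R^m\to\mathbb R^d$ so that $\iota_a\Pi_a$ is the $G_{x_a}$-orthogonal projection onto $T_{x_a}\mathcal M$.

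Cover the support of $p$ by finitely many relatively compact open sets $O_a\ni x_a$. Choose them so that, on a neighborhood of $\overline{O_a}$, the map $\Pi_a$ is a chart with inverse $\chi_a$, and
$$\|D\chi_a-\iota_a\|_{\rm op}\le\eta,\qquad (1-\eta)G_{x_a}\preceq G_x\preceq(1+\eta)G_{x_a}.$$
These charts change differential entropies by $O(\eta)$.

*Step 1: a comparison model.* Split the support into disjoint Borel subsets of the $O_a$. Split each subset into cells by a dyadic grid of mesh $b$ in its chart. Let $p_c>0$ be the probability of cell $c$, and discard the null cells.

The chart densities are bounded and compactly supported. By Lebesgue differentiation and bounded convergence, we can fix $b$ small enough that
$$\sum_cp_c\log(b^d/p_c)\le h(X)+O(\eta).$$
Let $B_c$ be the open cube of side $(1+\eta)b$ concentric with the grid cube of $c$. For small $b$, its closure lies in the chart.

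Cut the latent space along $z_1$ into slabs of Gaussian probabilities $p_c$. A coordinatewise quantile transform $\Psi_c$ maps slab $c$ onto $B_c$, with $\det D\Psi_c=\varphi\,|B_c|/p_c$. Set $g=\chi_a\circ\Psi_c$ on this slab. For $x$ in cell $c$, set
$$\mu(x)=\Psi_c^{-1}(\Pi_ax),\qquad \sigma_j(x)=s/\partial_j\Psi_{c,j}(\mu(x)).$$

The means stay in a compact subset of the open slab, and $g$ is bounded. Taylor's formula and Gaussian tail bounds give $W\to D\chi_a\,\varepsilon$ in $L^2$, uniformly in $x$, as $\beta\to0$. So the distortion contributes $d/2+O(\eta)+o(1)$ to $L_\beta/\beta$. The KL term at $x$ is
$$\log(|B_c|/p_c)-\tfrac d2\log(\pi e\beta)+o(1).$$
Thus this model has $\Delta\le O(\eta)+o(1)$. Since $\eta$ is arbitrary, the family in the theorem satisfies $\limsup\Delta\le0$.

*Step 2: localization of that family.* Let $(\psi_a)$ be a smooth partition of unity on the support, with $\psi_a$ compactly supported in $O_a$. Draw an index $\mathsf a$ with $\Pr(\mathsf a=a|X,\varepsilon)=\psi_a(X)$, and discard indices of probability zero.

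Given $\mathsf a=a$, we obtain a Euclidean VAE. Its data are $\Pi_aX$, its encoder is the original one, its decoder is $\Pi_ag$, and its prior is the conditional law of $Z$. Denote its quantities by $\Delta_a,\mathcal E_a,\rho_a$. Its data density is Lipschitz and independent of $\beta$, so $\rho_a\to0$. By (1) and (5),
$$\Delta_a=\tfrac12E[|\Pi_aW|^2\,|\,a]-h(\Pi_aX|Z,a)+\tfrac d2\log(\pi\beta)\ \ge\ \tfrac14E[|\Pi_aW|^2\,|\,a]-d. \tag{13}$$

Put $W^\perp=W-\iota_{\mathsf a}\Pi_{\mathsf a}W$ and $w=E|W|_{x_{\mathsf a}}^2$. The KL term is at least $I(X;Z)$, and $h(X|Z)=h(X|Z,\mathsf a)+I(X;\mathsf a|Z)$. Therefore
$$\Delta\ge E\Delta_{\mathsf a}+\tfrac12E|W^\perp|_{x_{\mathsf a}}^2-\tfrac\eta2w-I(X;\mathsf a|Z)-C\eta. \tag{14}$$

The information term is at most the logarithm of the number of charts. So (13) and (14) show that $w$ stays bounded as $\beta\to0$, and hence $g(Z)-X\to0$ in $L^2$.

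Continuity of $\psi_a$ now gives $E[\psi_a(X)|Z]-\psi_a(X)\to0$ in probability. These are the conditional laws of $\mathsf a$ given $Z$ and given $X$. Entropy is uniformly continuous on a finite simplex, so $I(X;\mathsf a|Z)\to0$.

Using (13) and (14) again gives $\limsup w\le C$, with $C$ independent of $\eta$. Then (14) yields
$$\limsup_{\beta\to0}\Big(E\Delta_{\mathsf a}+\tfrac12E|W^\perp|_{x_{\mathsf a}}^2\Big)\le C\eta .$$

*Step 3: isometry.* Put $u_a=\Delta_a+\rho_a$. Use Theorem 2(a) when $u_a$ is small and (13) otherwise. In both cases,
$$\mathcal E_a\le C\big(u_a^{1/480}+u_a\big).$$
By Jensen's inequality, $\limsup E\mathcal E_{\mathsf a}\le C\eta^{1/480}$.

Let $U_a(x)$ be an orthogonal matrix attaining the minimum in $\mathcal E_a$. Orthonormalizing $D\chi_a$ gives an isometry $\iota_a(x):\mathbb R^d\to T_x\mathcal M$ within $O(\eta)$ of $\iota_a$. The map $U=\iota_{\mathsf a}(X)U_{\mathsf a}(X)$ is admissible, and it is conditionally independent of $\varepsilon$ given $X$. It satisfies
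$$E|W-U\varepsilon|_X^2\le C\big(E|W^\perp|_{x_{\mathsf a}}^2+E\mathcal E_{\mathsf a}+\eta^2\big).$$
Let $\beta\to0$ and then $\eta\to0$. ∎

## Appendix B Proof of Proposition 1

Write $X=(X_1,X')$, $z=(z_1,z')$ and $k=d-1$. Let $p'$ be the density of $X'\sim\mathcal N(0,d^2I_k)$.

*Linear model.* Let $z_1$ follow its prior, and set
$$q(z'|x)=\mathcal N\Big(\frac{\sqrt{d^2-1}}{d^2}\,x',\ d^{-2}I_k\Big),\qquad g_0(z)=\big(0,\sqrt{d^2-1}\,z'\big).$$
Then $P=Q$, so $\Delta=0$. The residual is
$$\big(-X_1,\ -X'/d^2+\sqrt{1-d^{-2}}\,\varepsilon'\big). \tag{15}$$
Its transform loss and isometry error tend to zero.

*Quantizer.* Let $V$ be the volume of a ball of radius $\sqrt k$ in $\mathbb R^k$. By Stirling's formula,
$$\log V=\tfrac k2\log(2\pi e)-\tfrac12\log d+O(1).$$
Take a Poisson process $\{(c_i,t_i)\}_{i\ge1}$ on $\mathbb R^k\times(0,\infty)$ with intensity $1/V$. Among the points with $|c_i-x'|\le\sqrt k$, let $i(x')$ be the one with the smallest $t_i$. Its time is exponential with mean one, and its location is uniform in the ball.

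Give point $i$ the weight $Vp'(c_i)e^{-t_i}$. The total weight has mean one, so its expected logarithm is at most zero. The normalized weights $w_i$ therefore satisfy
$$E\log\frac1{w_{i(X')}}\le h(X')+\frac k{2d^2}-\log V+1=h(X')-\frac k2\log(2\pi e)+\frac12\log d+O(1). \tag{16}$$
Fix a realization in which the total weight is finite, almost every $x'$ is assigned, and (16) holds for the expectation over $X'$.

*Combined model.* Choose an event $\mathcal Q$ of probability $\alpha$ that depends only on $X_1$. The message is $i(X')$ on $\mathcal Q$ and $0$ otherwise. Take disjoint intervals $I_i\subset[0,1]$ with $|I_0|=\frac12$ and $|I_i|=w_i/2$ for $i\ge1$.

For message $i$, let $z_1$ be Gaussian, centered at the midpoint of $I_i$, with standard deviation $|I_i|/\log d$. Its KL cost is at most $\log(1/|I_i|)+\log\log d+1$. On $\mathcal Q$, let $z'$ follow the prior. Otherwise use the linear encoder for $z'$.

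The decoder returns $g_0(z)$ if $z_1\in I_0$. It returns $(0,c_i)$ if $z_1\in I_i$ with $i\ge1$ and $|c_i|\le d^2$. In all other cases it returns $0$.

*Evaluation.* The variable $z_1$ leaves its interval with probability at most $2e^{-(\log d)^2/8}$. The probability that $|X'|>d^2-\sqrt k$ is also smaller than every power of $1/d$. Fourth moments of the residual grow only polynomially in $d$.

Hence, up to an $L^2$ error smaller than every power of $1/d$, the residual equals $(-X_1,\ c_{i(X')}-X')$ on $\mathcal Q$ and (15) otherwise.

We now evaluate (1), using the independence of $\mathcal Q$ and $X'$:

- The data coordinate $X_1$ contributes $\frac12-h(X_1)+\frac12\log2\pi=0$.
- The linear code for $X'$ contributes zero.
- On $\mathcal Q$, the squared error in $X'$ is at most $k$. By (16), the quantizer contributes at most $\frac12\log d+O(1)$ there.
- The remaining cost of $z_1$ is $\log\log d+O(1)$.

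Thus $\Delta\le\frac\alpha2\log d+O(\log\log d)$.

By (5), $\|W\|^2\to1$. The complement of $\mathcal Q$ contributes $1-\alpha+o(1)$ to this quantity, so $\mathcal Q$ contributes $\alpha+o(1)$. On $\mathcal Q$, the residual is a function of $X$, up to the negligible error above. There $\zeta=W$, and $E[|W-U\varepsilon|^2|X]=|W|^2+d$ for every orthogonal $U$. By (15), the complement contributes $o(1)$ to both $\mathcal T$ and $\mathcal E$. Therefore $\mathcal T\to\alpha$ and $\mathcal E\to2\alpha$. ∎
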